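# On the microphone arrays for which one convex program localizes every source

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SDP, SOCP and mixed SDP-SOCP relaxations of Gao, Yiu, Nordholm and Ye recover a source from time differences of arrival only in a limited region. We ask whether any model of their type, meaning any program that is jointly convex in the measurements and the unknowns, can be exact for all sources. For almost every array in $\mathbb R^d$, $d\ge2$, such a model exists if and only if the microphones lie on no multifocal paraboloid, and a second order cone program then suffices. For models that stay feasible under small measurement errors, we give a necessary and sufficient condition for every non-collinear planar array, and for every spanning array in higher dimension that lies on no circular cylinder. If one microphone is interior to the hull of the others, two extra cones and one extra objective term make the mixed model exact everywhere. For planar arrays on a circular arc of less than two radians, no model of this type is exact everywhere, although five such microphones determine every source.

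## I. Introduction

Locating a speaker from the time differences of arrival (TDOA) at a microphone array is a basic step in teleconferencing and voice control. The equations are nonconvex, and they are often relaxed to a semidefinite program (SDP) or a second order cone program (SOCP).

A relaxation may miss the source even when the measurements are exact. Gao, Yiu, Nordholm and Ye [1] call the set of sources that it does recover its *localizable region*. For the plain SOCP this region is the convex hull of the array, a property going back to Tseng [2]. The mixed SDP-SOCP model of [1] enlarges the hull by fan-shaped pieces, and the remaining sources are treated by a separate correction step.

This leaves open whether a better choice of cones and objective could make the region the whole space. The three models formulated in [1] are all jointly convex in the measurements and the unknowns, and we study the class of all such models. The answer is decided by a geometric property of the array (Theorems 1 and 2). Semidefinite constraints are not needed: for almost every array, if any convex model succeeds, then an SOCP does. For many practical arrays the successful model is a small modification of the mixed one (Theorem 3).

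The closest general result is that of Baes, Diehl and Necoara [3]: every continuous map on a compact convex set is the solution map of a jointly convex program. It does not apply to an unbounded set of sources, and our examples show that unique solvability is then insufficient. Hempel, Goulart and Lygeros [4] obtain solution maps from differences of convex functions. We use their device, with the calculus of Hartman [5] and Ben-Tal and Nemirovski [6]. The best convex regularizer for a conic signal model is studied in [7].

On the TDOA side, the measurement space of three microphones is described in [8]. Boutin and Kemper [9] show that a source is ambiguous exactly when the microphones lie on one sheet of a hyperboloid of revolution with that source as a focus. Our condition involves surfaces with many foci, unbounded relatives of the polyellipses of Erdős and Vincze [10].

Our results concern formulations rather than computational hardness, since the noiseless equations have closed-form solutions [9]. Models in which measurements multiply unknowns, such as that of [11], are outside the class.

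Section II defines the models, and Section III gives the characterization. Section IV presents the explicit model, and Section V treats particular arrays. The longer proofs are in the appendix.

## II. Formulation and convex models

### A. The measurements

Let $d\ge2$. An *array* consists of distinct points $a_1,\dots,a_m$ that affinely span $\mathbb R^d$. We place their centroid at the origin. Let $H=\{\delta\in\mathbb R^m:\sum_i\delta_i=0\}$, let $P$ be the orthogonal projection onto $H$, and let $A$ have rows $a_i^T$. Then $A:\mathbb R^d\to H$ is injective. The TDOAs of a source $s$, multiplied by the speed of sound, are the differences of the entries of
$$\tau(s)=P(\|s-a_i\|)_{i=1}^m\in H. \tag{1}$$

For a unit vector $\theta$ put $\rho_\theta(a)=\|a\|^2-(\theta\cdot a)^2$. As $t\to\infty$, uniformly in $\theta$ and in bounded $a$,
$$\|t\theta-a\|=t-\theta\cdot a+\frac{\rho_\theta(a)}{2t}+\frac{(\theta\cdot a)\rho_\theta(a)}{2t^2}+O(t^{-3}). \tag{2}$$
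Hence
$$\tau(t\theta)=-A\theta+\frac{q(\theta)}t+O(t^{-2}),\qquad q(\theta)=\tfrac12P(\rho_\theta(a_i))_i. \tag{3}$$
The limit $-A\theta$ is the measurement of a plane wave.

### B. Convex models

For data $\delta\in H$, the mixed model of [1] is
$$\min\sum_i\alpha_i\quad\text{s.t.}\quad
\begin{cases}P\beta=\delta,\quad \|s-a_i\|\le\beta_i,\quad y\ge\|s\|^2,\\ \alpha_i=y-2a_i\cdot s+\|a_i\|^2,\quad\alpha_i\ge\beta_i^2.\end{cases} \tag{4}$$

More generally, a *convex model* is a convex function $F(\delta,s,z)$ with values in $\mathbb R\cup\{+\infty\}$, where $z$ is a vector of auxiliary variables. Given $\delta$, one minimizes over $(s,z)$. The function $F$ may depend arbitrarily on the array. Every conic program with $\delta$ entering affinely in its right-hand side is a convex model. We call the model an *SOCP model* if this conic program is an SOCP.

Let $D\subset H$ be the convex set of data for which the model is feasible. A source $s^*$ is *localizable* if, for $\delta=\tau(s^*)$, the minimum is finite and attained, and $s\to s^*$ along every minimizing sequence. When the sublevel sets at that $\delta$ are compact, as in (4), this says that the model is feasible and every optimal solution has $s=s^*$.

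The model is *universal* if every source is localizable. It is *stable* if $\tau(\mathbb R^d)\subset\operatorname{int}D$, so that exact data remain feasible after small errors. Interiors of sets of data are taken in $H$.

A set is *SOC-representable* if it is the projection of a set given by finitely many linear and second order cone constraints. A function is SOC-representable if its epigraph is.

## III. Arrays that admit a universal model

### A. An obstruction at infinity

**Lemma 1.** *If $\|\theta\|=1$ and $-A\theta\in\operatorname{int}D$, then no sequence of localizable sources satisfies $\|s_n\|\to\infty$ and $s_n/\|s_n\|\to\theta$.*

*Proof.* Take a simplex $\Sigma\subset D$ with $-A\theta$ in its interior, and choose a feasible point at each vertex. By convexity there is an $M$ such that every $\delta\in\Sigma$ has a feasible point with $\|s\|\le M$ and $F\le M$.

Suppose the sequence exists. By (3) we may assume that all $\delta_n=\tau(s_n)$ lie in $\operatorname{int}\Sigma$. The optimal points $(s_n,z_n)$ then have value at most $M$. There is an $\varepsilon\in(0,1)$ such that, for every $n$, we can write $\delta_1=\varepsilon\delta_n+(1-\varepsilon)\delta_n'$ with $\delta'_n\in\Sigma$. So the problem with data $\delta_1$ has feasible points $(\tilde s_n,\tilde z_n)$ of value at most $M$ with $\|\tilde s_n\|\to\infty$.

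For large $n$, form the convex combination of this point and $(s_1,z_1)$, giving the former the weight $\|\tilde s_n-s_1\|^{-1}$. This is a minimizing sequence whose $s$-component stays at distance one from $s_1$, a contradiction. □

**Corollary 1.** *A convex model that is feasible for all data has a bounded localizable region.*

This applies to the three models formulated in [1], and it remains true however their convex objective is changed, as long as it is finite. A universal model must reject some data near every plane wave. This is impossible when a plane wave is surrounded by mixtures of point sources.

**Lemma 2.** *Let $\nu$ be a probability measure on $\mathbb R^d$ whose support contains an open smooth arc through each microphone. Suppose that $\int\tau\,d\nu=-Av$ with $\|v\|\ge1$. Then $-Av/\|v\|$ is interior to $C=\operatorname{conv}\tau(\mathbb R^d)$, and no convex model is universal.*

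*Proof.* If $-Av\notin\operatorname{int}C$, some nonzero $w\in H$ satisfies $w\cdot\tau(f)\ge-w\cdot Av$ for all $f$. Equality must hold on the support of $\nu$. But $\sum_iw_i\|f-a_i\|$ has a kink along the arc through $a_i$ whenever $w_i\ne0$. Thus $-Av\in\operatorname{int}C$.

The closure of $C$ contains $\pm A\theta$, hence $0$. So $-Av/\|v\|\in\operatorname{int}C$. A universal model has $D\supset C$, which contradicts Lemma 1. □

### B. Characterization theorems

Consider functions with finitely many foci $f_k\in\mathbb R^d$ of the form
$$G(a)=\sum_k\mu_k\big(\|a-f_k\|+\theta\cdot a\big)+\kappa\rho_\theta(a)+\ell\cdot a-c, \tag{5}$$
where $\|\theta\|=1$, $\ell\cdot\theta\ge0$, and the numbers $\mu_k,\kappa\ge0$ are not all zero.

- If some $\mu_k>0$, the set $\{G=0\}$ is a *multifocal sheet*. By (2), the term $\kappa\rho_\theta$ represents a focus at infinity.
- If also $\kappa=0$ and $\ell=0$, it is a *multifocal paraboloid*. On it, a weighted mean of the distances to the foci equals the distance to a directrix.
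- If all $\mu_k=0$ and $\ell\cdot\theta=0$, it is a *circular cylinder* with direction $\theta$. In the plane this is a pair of parallel lines.
- If all $\mu_k=0$ and $\ell\cdot\theta>0$, it is a paraboloid of revolution. By the focus-directrix property this is again a multifocal sheet.

Every set $\{\|a-f\|+v\cdot a=c\}$ with $\|v\|\ge1$ is a multifocal sheet: take $\theta=v/\|v\|$ and $\ell=v-\theta$. In the plane, this includes two rays from a common point that form an angle less than $\pi$.

A *separating function* is a convex SOC-representable function $N:H\to[0,\infty)$ such that
$$N(Av)=\|v\|\quad\text{and}\quad N(\tau(s))<1\qquad\text{for all }v,s\in\mathbb R^d. \tag{6}$$
The next two lemmas are proved in the appendix.

**Lemma 3.** *Suppose that the array lies on no multifocal sheet. If $d\ge3$, suppose also that it lies on no circular cylinder. Then a separating function exists.*

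**Lemma 4.** *If a separating function exists, then there is a stable universal SOCP model. Its set $D$ is open, and on $D$ its optimal $s$ is unique and locally Lipschitz in the data.*

**Theorem 1.** *Let $d=2$, or let $d\ge3$ and the array lie on no circular cylinder. The following are equivalent:*

(a) *there is a stable universal convex model;*

(b) *there is a stable universal SOCP model;*

(c) *the array lies on no multifocal sheet.*

*The implication (a)⇒(c) holds for every array.*

*Proof.* Lemmas 3 and 4 give (c)⇒(b), and (b)⇒(a) is trivial.

Assume (a), and suppose that $G(a_i)=0$ for all $i$, with $G$ as in (5) and some $\mu_k>0$. By Lemma 1, the open convex set $\operatorname{int}D$ misses $-A\theta$. It contains $\tau(\mathbb R^d)$, so separation gives $w\in H$ with
$$w\cdot(\tau(s)+A\theta)>0\quad\text{for all }s.$$
Taking $s=t\eta$ and $t\to\infty$ gives $A^Tw\cdot(\theta-\eta)\ge0$ for all unit $\eta$. Hence $A^Tw=\lambda\theta$ with $\lambda\ge0$. Taking $\eta=\theta$ in (3) gives $w\cdot q(\theta)\ge0$. Therefore
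$$0=\sum_iw_iG(a_i)=\sum_k\mu_k\,w\cdot(\tau(f_k)+A\theta)+2\kappa\,w\cdot q(\theta)+\lambda\,\ell\cdot\theta>0,$$
which is absurd. □

Condition (c) can often be checked by eye. Let $K$ be the convex hull of the array.

**Lemma 5.** *If a function (5) vanishes on the array, then $G<0$ on $\operatorname{int}K$, and no ray $\{a_i+t\theta:t\ge0\}$ meets $\operatorname{int}K$.*

*Proof.* The function $G$ is convex, so $G\le0$ on $K$. A zero in $\operatorname{int}K$ would force $G\equiv0$ on $K$. This is impossible because the Hessian of $G$ is nonzero away from the foci. Finally, $G$ is nondecreasing in the direction $\theta$, so $G\ge0$ on each ray. □

**Corollary 2.** *If for every direction $\theta$ some ray $\{a_i+t\theta:t\ge0\}$ meets $\operatorname{int}K$, then there is a stable universal SOCP model.*

For almost all arrays, the stability requirement and the cylinder exception can both be dropped, and only multifocal paraboloids matter.

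**Theorem 2.** *Fix $d\ge2$ and $m\ge d+1$. For all arrays outside a Lebesgue null subset of $\mathbb R^{dm}$, the following are equivalent:*

(i) *there is a universal convex model, stable or not;*

(ii) *there is a stable universal SOCP model;*

(iii) *the array lies on no multifocal paraboloid.*

The proof is in the appendix.

## IV. A mixed model with two extra cones

Lemma 4 gives no bound on the size of its SOCP. We now give a small explicit model.

Let $m\ge d+2$ and fix a nonzero $w\in H$ with $A^Tw=0$. Let $w^\pm$ be its positive and negative parts, and put
$$\bar\beta=\frac1m\sum_i\beta_i,\qquad Q_\pm(\delta)=\sum_i\big(w_i^\pm\delta_i^2+w_i^\mp\|a_i\|^2\big).$$
Consider
$$\min\ \frac1m\sum_i\alpha_i+z^2\quad\text{s.t.}\quad
\begin{cases}\text{the constraints of (4)},\quad z\ge|\bar\beta|,\quad w\cdot\delta\ge0,\\
(z-\bar\beta)(w\cdot\delta)\ge Q_+(\delta),\\ (z+\bar\beta)(w\cdot\delta)\ge Q_-(\delta).\end{cases} \tag{7}$$
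The last two constraints are rotated second order cones, jointly in $(\delta,\beta,z)$. So (7) is an SOCP model.

**Theorem 3.** *Model (7) is feasible exactly when $w\cdot\delta>0$. Its localizable region is*
$$\Big\{s:\ \sum_iw_i\|s-a_i\|>0\Big\}.$$

*Proof.* Since $Q_++Q_->0$, feasibility forces $w\cdot\delta>0$. Conversely, if $w\cdot\delta>0$, any feasible point of (4) extends to one of (7) by taking $z$ large.

Now let $\delta=\tau(s^*)$ with $w\cdot\delta>0$. Write $r_i=\|s^*-a_i\|=\lambda+\delta_i$, where $\lambda$ is the mean range. From $\sum_iw_i=0$ and $\sum_iw_ia_i=0$ we get $\sum_iw_ir_i^2=\sum_iw_i\|a_i\|^2$, that is,
$$2\lambda\,(w\cdot\delta)=Q_--Q_+.$$
Put
$$z^*=\frac{Q_++Q_-}{2\,w\cdot\delta}=\lambda+\frac{Q_+}{w\cdot\delta}\ge\lambda.$$
At a feasible point let $t=\bar\beta-\lambda$, so that $\beta_i=r_i+t$. The two new cones say precisely that $z\ge z^*+|t|$.

The true point $(s,y,\beta,\alpha,z)=(s^*,\|s^*\|^2,r,(r_i^2)_i,z^*)$ is feasible. The objective at any feasible point exceeds its value by at least
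$$\frac1m\sum_i(\alpha_i-\beta_i^2)+2\lambda t+2z^*|t|+2t^2\ \ge\ \frac1m\sum_i(\alpha_i-\beta_i^2)+2t^2.$$
So the true point is optimal, and along every minimizing sequence $t\to0$ and $\alpha_i\to r_i^2$. Since the array spans, the equations $\alpha_i=y-2a_i\cdot s+\|a_i\|^2$ then give $s\to s^*$. □

**Corollary 3.** *If one microphone is interior to the convex hull of the others, then (7) is stable and universal for a suitable $w$. The least number of microphones that admits a stable universal convex model is $d+2$.*

*Proof.* Write $a_1=\sum_{i\ge2}p_ia_i$ with $p_i>0$ and $\sum p_i=1$, and take $w=(-1,p_2,\dots,p_m)$. Then $\sum_{i\ge2}p_i\|s-a_i\|>\|s-a_1\|$ for all $s$, since equality would make the microphones collinear. This is possible with $m=d+2$.

If $m=d+1$, some $v$ solves $\|a_i-a_1\|+v\cdot(a_i-a_1)=0$ for all $i$, and necessarily $\|v\|\ge1$. The array thus lies on a multifocal sheet, and Theorem 1 applies. □

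**Remark 1.** For every array with $m\ge d+2$, the two models given by $w$ and $-w$, selected by the sign of $w\cdot\delta$, localize almost every source. Indeed, $\sum_iw_i\|s-a_i\|$ is analytic off the microphones and does not vanish identically.

## V. Examples and applications

**Example 1 (rectangular and L-shaped arrays).** These are the shapes used in the recordings of [1]. Take $d=2$. Three collinear microphones $b$, $b'$ and $pb+(1-p)b'$, with $0<p<1$, give the function
$$p\|s-b\|+(1-p)\|s-b'\|-\|s-pb-(1-p)b'\|\ge0,$$
which is positive off their line. Let $w$ correspond to the sum of two such functions.

If the array contains collinear triples on two distinct parallel lines, Theorem 3 shows that (7) is stable and universal.

For an L-shaped array with at least three microphones on each arm, (7) localizes every source except the corner of the L. Such an array lies on a multifocal sheet, so no stable convex model localizes all sources.

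**Example 2 (four microphones in the plane).** *A stable universal convex model exists if and only if one microphone is interior to the triangle of the others, or the four form a parallelogram.*

The first case is Corollary 3. Suppose a parallelogram lies on a multifocal sheet (5). By Lemma 5, $\theta$ is parallel to a side. Since $G$ is nondecreasing along $\theta$, it vanishes on both sides parallel to $\theta$. Each $\|a-f_k\|$ with $\mu_k>0$ is then affine on both sides, which puts $f_k$ on two disjoint lines. So no such sheet exists, and Theorem 1 applies.

Every other array of four points has three collinear points, or is a convex quadrilateral with two nonparallel opposite sides. In both cases it lies on two rays from a common point that form an angle less than $\pi$, hence on a multifocal sheet.

**Example 3 (regular arrays).** *The vertices of a convex regular polytope in $\mathbb R^d$ admit a stable universal SOCP model if and only if the polytope is not a simplex.*

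Simplices are excluded by Corollary 3. For a regular $m$-gon with $m\ge5$, the open interior angles have size $\pi-2\pi/m>2\pi/m$. They cover all directions, so Corollary 2 applies.

Every remaining regular polytope has, after scaling, unit vertices $\pm b_1,\dots,\pm b_n$. Its symmetry group is irreducible, so $\sum_ib_ib_i^T=(n/d)I$. Index the microphones by $\pm i$ and put
$$N(\delta)=\Big(\frac dn\sum_{i=1}^n\max(\delta_i,\delta_{-i},0)^2\Big)^{1/2}.$$
Then $N(Av)=\|v\|$ and $N(\tau(0))=0$.

For $s\ne0$, let $x_i$ be the mean of the two distances $\|s\mp b_i\|$, and let $u_i$ be half their absolute difference. Then
$$u_i\le1\le x_i,\qquad x_i\ge\|s\|,\qquad u_ix_i=|b_i\cdot s|,\qquad u_i^2+x_i^2=\|s\|^2+1.$$
The first and last relations give $(u_i-u_j)(x_i-x_j)\le-(x_i-x_j)^2$. Summing over pairs, with $\bar x$ the mean of the $x_i$, gives $\sum_iu_i(x_i-\bar x)\le-\sum_i(x_i-\bar x)^2$. Therefore
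$$\frac nd\,N(\tau(s))^2\le\sum_i(u_i+x_i-\bar x)^2\le\sum_iu_i^2-\sum_i(x_i-\bar x)^2\le\sum_i\frac{(b_i\cdot s)^2}{\|s\|^2}=\frac nd.$$
Equality would force the $x_i$ to be equal and one of them to be $\|s\|$. Then $s$ would be parallel to every $b_i$, which is impossible. So $N$ is a separating function, and Lemma 4 applies.

**Example 4 (short arcs).** *A planar array on a circular arc of angle less than $2$ radians has no universal convex model, stable or not. If $m\ge5$, its TDOAs nevertheless determine every source.*

Two sources with equal TDOAs would place the array on a hyperbola branch, a line or a ray. Each of these meets a circle in at most four points, which proves the second claim.

For the first, translate and scale so that the microphones are points $a(\psi)=(\cos\psi,\sin\psi)$ with $|\psi|<1$. Put $c=2-\cos1$ and
$$h(\psi)=\int_{-1}^1\|a(\psi)-a(\varphi)\|\,\frac{c+3\cos\varphi}{8}\,d\varphi .$$
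Since $\|a(\psi)-a(\varphi)\|=2|\sin\frac{\psi-\varphi}2|$, the function $h$ is even on $[-1,1]$ and satisfies
$$h''+\tfrac14h=\tfrac14(c+3\cos\psi),\qquad h(1)=2\tan(\tfrac12)\,h'(1).$$
The function $c-\cos\psi$ has the same properties. The even homogeneous solution $\cos(\psi/2)$ violates the boundary condition, so $h(\psi)=c-\cos\psi$.

The density in the integral has mass $(2-\cos1+3\sin1)/4<0.997$. Put the remaining mass at the centre of the circle. The resulting probability measure satisfies Lemma 2 with $v=(1,0)$.

## VI. Conclusion

For almost every array, a model that is jointly convex in the measurements and the unknowns can localize all sources exactly when the microphones lie on no multifocal paraboloid, and an SOCP then suffices. For stable models the classification is complete in the plane. In higher dimensions, arrays on circular cylinders are settled here only when they lie on a multifocal sheet or satisfy one of our sufficient conditions. We have not studied the statistical efficiency of (7), or the least size of a universal SOCP for a given array.

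## References

[1] M. Gao, K. F. C. Yiu, S. Nordholm and Y. Ye, "On a new SDP-SOCP method for acoustic source localization problem," *ACM Trans. Sensor Networks*, vol. 12, 2016.

[2] P. Tseng, "Second-order cone programming relaxation of sensor network localization," *SIAM J. Optim.*, vol. 18, pp. 156–185, 2007.

[3] M. Baes, M. Diehl and I. Necoara, "Every continuous nonlinear control system can be obtained by parametric convex programming," *IEEE Trans. Automat. Control*, vol. 53, pp. 1963–1967, 2008.

[4] A. B. Hempel, P. J. Goulart and J. Lygeros, "Inverse parametric optimization with an application to hybrid system control," *IEEE Trans. Automat. Control*, vol. 60, pp. 1064–1069, 2015.

[5] P. Hartman, "On functions representable as a difference of convex functions," *Pacific J. Math.*, vol. 9, pp. 707–713, 1959.

[6] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization*. SIAM, 2001.

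[7] Y. Traonmilin, R. Gribonval and S. Vaiter, "A theory of optimal convex regularization for low-dimensional recovery," arXiv:2112.03540.

[8] M. Compagnoni, R. Notari, F. Antonacci and A. Sarti, "A comprehensive analysis of the geometry of TDOA maps in localization problems," *Inverse Problems*, vol. 30, 035004, 2014.

[9] M. Boutin and G. Kemper, "Global positioning: the uniqueness question and a new solution method," arXiv:2310.09261.

[10] P. Erdős and I. Vincze, "On the approximation of convex, closed plane curves by multifocal ellipses," *J. Appl. Probab.*, vol. 19A, pp. 89–96, 1982.

[11] K. Yang, G. Wang and Z. Q. Luo, "Efficient convex relaxation methods for robust target localization by a sensor network using time differences of arrivals," *IEEE Trans. Signal Process.*, vol. 57, pp. 2775–2784, 2009.

[12] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

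## Appendix

Besides the Tarski–Seidenberg theorem, we use two facts from [12, Propositions 2.6.2 and 2.8.13].

- A continuous semialgebraic function on a closed semialgebraic set grows at most polynomially.
- If $X$ is a nonempty semialgebraic set, then $\dim(\overline X\setminus X)<\dim X$.

### Proof of Lemma 3

Call a polyhedral cone $\Gamma\subset\mathbb R^d$ *good* if there is a linear map $L:\mathbb R^d\to H$ with $A^TL=I$ and
$$1+L\eta\cdot\tau(s)>0\qquad\text{for all unit }\eta\in\Gamma\text{ and all }s. \tag{8}$$
If finitely many good cones $\Gamma_j$, with maps $L_j$, cover $\mathbb R^d$, put
$$N(\delta)=\max_j\ \max\{-L_j\eta\cdot\delta:\ \eta\in\Gamma_j,\ \|\eta\|\le1\}.$$
This function satisfies (6). The inner maximum is the distance from $-L_j^T\delta$ to the polar cone of $\Gamma_j$, so $N$ is SOC-representable. By compactness of the sphere, it therefore suffices to cover a neighbourhood of each unit $\theta$ by one or two good cones.

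**Case 1: the array lies on no circular cylinder with direction $\theta$.** Let $T=A(\theta^\perp)$ and $\omega(s)=1-\theta\cdot s/(1+\|s\|)>0$. In $H/T$ consider
$$X=\Big\{\frac{\tau(s)+A\theta}{\omega(s)}:s\in\mathbb R^d\Big\}\ \cup\ [A\theta,q(\theta)],$$
where the bracket denotes a segment. For $s=t\xi$ with $\|\xi\|=1$, (3) gives
$$\tau(s)+A\theta\equiv(1-\theta\cdot\xi)A\theta+\frac{q(\xi)}t+O(t^{-2})\pmod T,$$
while $\omega(s)=\frac t{1+t}\big(1-\theta\cdot\xi+\frac1t\big)$. As $t\to\infty$ the quotient stays bounded and accumulates only on the segment. (If $\xi$ stays away from $\theta$, it tends to $A\theta$.) Hence $X$ is compact.

If $0\in\operatorname{conv}X$, there is a relation
$$\sum_k\mu_k(\tau(f_k)+A\theta)+2\kappa q(\theta)+A\ell=0$$
in which $\mu_k$, $\kappa$ and $\ell\cdot\theta$ are nonnegative and not all zero. Since $A$ is injective, the $\mu_k$ and $\kappa$ cannot all vanish. So a function (5) vanishes on the array, contrary to our assumptions.

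Thus some $w\in H$ orthogonal to $T$ is positive on $X$. After scaling,
$$A^Tw=\theta,\qquad w\cdot q(\theta)>0,\qquad 1+w\cdot\tau(s)>0\ \text{ for all }s.$$
Choose $L$ with $A^TL=I$ and $L\theta=w$. For unit $\eta$ and $\xi$,
$$1+L\eta\cdot\tau(t\xi)=1-\eta\cdot\xi+\frac{L\eta\cdot q(\xi)}t+O(t^{-2}).$$
Pick $\sigma>0$ such that $L\eta\cdot q(\xi)\ge\sigma$ whenever $\eta$ and $\xi$ are both within $\sigma$ of $\theta$. Let $\|\eta-\theta\|\le\sigma/2$. If $\xi$ is not within $\sigma$ of $\theta$, then $1-\eta\cdot\xi\ge\sigma^2/8$. So (8) holds for all $\|s\|\ge t_0$, with $t_0$ independent of $\eta$. On the ball $\|s\|\le t_0$ it holds at $\eta=\theta$, hence for all $\eta$ close to $\theta$. A small polyhedral cone around $\theta$ is therefore good.

**Case 2: $d=2$, and the array lies on two lines parallel to $\theta$.** Suppose one line held a single microphone. The array would then lie on two rays issuing from an extreme microphone of the other line, hence on a multifocal sheet. So each line holds at least two.

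Translate and rotate so that $\theta=(1,0)$, $a_i=(x_i,y_i)$ and $y_i=\pm R$. The translation is harmless, because we only use weights with sum zero.

Let $w'$ be the difference quotient $(e_j-e_i)/(x_j-x_i)$ for two microphones on the upper line, where the $e_i$ are the coordinate vectors of $\mathbb R^m$. Let $w''$ be one for the lower line. By the triangle inequality, each has inner product at least $-1$ with $\tau(s)$, with equality only for $s$ on its own line. Thus $w=\frac34w'+\frac14w''$ satisfies $1+w\cdot\tau(s)>0$ for all $s$, and
$$\sum_iw_ia_i=\theta,\qquad\sum_iw_ix_iy_i=\frac R2,\qquad\sum_iw_ix_iy_i^2=R^2.$$

Choose $L$ as before, and write $\eta=(\cos\varepsilon,\sin\varepsilon)$ and $\xi=(\cos\zeta,\sin\zeta)$. Here
$$\rho_\xi(a_i)=R^2\cos^2\zeta-2x_iy_i\sin\zeta\cos\zeta+x_i^2\sin^2\zeta,$$
and the first term is annihilated by $L\eta\in H$. So (2) gives
$$1+L\eta\cdot\tau(t\xi)=\frac{(\zeta-\varepsilon)^2}2-\frac{R\zeta}{2t}+\frac{R^2}{2t^2}+E,$$
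$$E=O\Big((\zeta-\varepsilon)^4+\frac{\zeta^2+|\varepsilon\zeta|}t+\frac{|\varepsilon|+|\zeta|}{t^2}+\frac1{t^3}\Big).$$
For $\varepsilon\le0$, the three main terms sum to at least
$$\Phi=\frac14\Big((\zeta-\varepsilon)^2+\frac{R^2}{t^2}\Big)+\frac{R|\varepsilon|}{2t}.$$
Using $|\zeta|\le|\zeta-\varepsilon|+|\varepsilon|$, we see that $E=o(\Phi)$ as $\varepsilon,\zeta,1/t\to0$. So (8) holds for small $\varepsilon\le0$, small $|\zeta|$ and large $t$. Directions $\xi$ away from $\theta$, and bounded $t$, are handled as in Case 1.

A cone $\{-\varepsilon_0\le\varepsilon\le0\}$ is therefore good. Exchanging the two lines gives a good cone on the other side of $\theta$. □

### Proof of Lemma 4

**Step 1: a class of functions.** Let $U=\{N<1\}$, an open convex set containing $\tau(\mathbb R^d)$. Let $\mathcal S$ be the class of SOC-representable convex functions that are finite exactly on $U$.

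The function $g=1/(1-N)\ge1$ belongs to $\mathcal S$, since its epigraph is given by $t(1-t')\ge1$, $t\ge0$ and $N(\delta)\le t'\le1$. In particular $U$ is SOC-representable, so $\mathcal S$ contains the affine functions restricted to $U$. The class $\mathcal S$ is closed under sums, positive multiples and maxima. It is also closed under substitution into a finite SOC-representable convex function that is nondecreasing in each argument.

Let $\mathcal A=\mathcal S-\mathcal S$. Its members are semialgebraic and locally Lipschitz on $U$. Take $f=f_1-f_2\in\mathcal A$. We may assume $f_1,f_2\ge0$, by adding to both the absolute values of affine minorants of $f_1$ and $f_2$. Then
$$f^2=2f_1^2+2f_2^2-(f_1+f_2)^2\in\mathcal A,$$
so $\mathcal A$ is closed under products.

If $\psi:\mathbb R\to\mathbb R$ is convex, SOC-representable and $1$-Lipschitz, then $\psi(f_1-f_2)+f_1+f_2$ is convex and nondecreasing as a function of $(f_1,f_2)$. Hence $\psi(f)\in\mathcal A$. We use this for
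$$\psi_1(x)=\min_{y\ge\max(x,1)}\Big(\frac1y+y-x\Big),\qquad\psi_2(x)=\min_{y\ge\max(x,1)}\Big(-\sqrt y+\frac{y-x}2\Big).$$
For $x\ge1$ these equal $1/x$ and $-\sqrt x$. For $x\le1$ they are the tangent continuations.

**Step 2: reciprocals and roots.** The function $N$ is locally Lipschitz and $N(-A\theta)=1$. By (3), $1-N(\tau(s))=O(1/\|s\|)$. Hence $g(\tau(s))\ge c(1+\|s\|)$ for some $c>0$. Every continuous semialgebraic function on a closed semialgebraic set of sources is therefore bounded by $Cg(\tau(s))^n$, for some $C\ge1$ and some positive integer $n$.

If $f\in\mathcal A$ is positive on $\tau(\mathbb R^d)$, we can thus choose $h=Cg^n\ge1$ with $h^2f\ge1$ on $\tau(\mathbb R^d)$. On that set,
$$\frac1f=h^2\psi_1(h^2f),\qquad\sqrt f=-\psi_1(h)\,\psi_2(h^2f). \tag{9}$$
Both right-hand sides belong to $\mathcal A$.

**Step 3: inverting $\tau$.** We start from the classical squaring of the range equations, as in [1, Section IV] and [9]. Let $\delta=\tau(s)$, and let $\lambda>0$ be the mean range. Centring and averaging the equations $(\lambda+\delta_i)^2=\|s-a_i\|^2$ gives
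$$As+\lambda\delta=b,\qquad\lambda^2=\|s\|^2+k,$$
where
$$b=\tfrac12P(\|a_i\|^2-\delta_i^2)_i,\qquad k=\tfrac1m\sum_i(\|a_i\|^2-\delta_i^2).$$
By convexity of the norm, $\lambda\ge\|s\|$, so $k\ge0$.

Put $A^+=(A^TA)^{-1}A^T$, $\Pi=I-AA^+$, $u=A^+\delta$ and $p=A^+b$. Then $s=p-\lambda u$ and $\lambda\Pi\delta=\Pi b$. For any $M\ge0$ it follows that $k_2\lambda^2+2k_1\lambda=k_0$, where
$$k_2=1-\|u\|^2+M\|\Pi\delta\|^2,\qquad k_1=p\cdot u,\qquad k_0=\|p\|^2+k+M\|\Pi b\|^2\ge0.$$

On the closed set of sources with $\|u\|\ge1$ we have $\Pi\delta\ne0$, since otherwise $N(\delta)=\|u\|\ge1$. By Step 2 we can take $M=Cg^n$ with $M\ge\|u\|^2/\|\Pi\delta\|^2$ on that set. Then $k_0,k_1,k_2\in\mathcal A$, and $k_2>0$ for every source. Moreover,
$$k_2\lambda+k_1=\frac{k_2\lambda^2+k_0}{2\lambda}>0.$$
The square of this number is $k_1^2+k_2k_0$, which is therefore positive, and
$$\lambda=\frac{\sqrt{k_1^2+k_2k_0}-k_1}{k_2}.$$
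By (9) and $s=p-\lambda u$, there is a map $S\in\mathcal A^d$ with $S(\tau(s))=s$ for all $s$.

**Step 4: the model.** Write $S_j=f_j-h_j$ with $f_j,h_j\in\mathcal S$. Following the idea of [4], consider
$$\min\sum_{j=1}^dz_j\quad\text{s.t.}\quad z_j\ge s_j+2h_j(\delta),\quad z_j\ge2f_j(\delta)-s_j.$$
Inserting the conic representations of $f_j$ and $h_j$ gives an SOCP model with $D=U$. For fixed $\delta\in U$ and $s$, the minimum over the other variables is attained and equals
$$\sum_j\big(f_j(\delta)+h_j(\delta)\big)+\sum_j|s_j-S_j(\delta)|.$$
So the optimal $s$ is $S(\delta)$, and every minimizing sequence has $s\to S(\delta)$. □

### Proof of Theorem 2

In this proof, $A$ and $\tau$ refer to the array under consideration, recentred. Let $\mathcal I\subset\mathbb R^{dm}$ be the set of arrays for which $-A\theta\in\operatorname{int}\operatorname{conv}\tau(\mathbb R^d)$ for some unit $\theta$. By the theorems of Carathéodory and Tarski–Seidenberg, $\mathcal I$ is semialgebraic.

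For an array in $\mathcal I$, statements (i) and (ii) fail by Lemma 1. Statement (iii) also fails, because a convex combination $\sum_k\mu_k\tau(f_k)=-A\theta$ places the array on a multifocal paraboloid. For an array on which no function (5) vanishes, all three statements hold by Theorem 1. Since $\overline{\mathcal I}\setminus\mathcal I$ is a null set, it remains to show that an array on which some function (5) vanishes belongs to $\overline{\mathcal I}$.

Let $\gamma$ be the standard Gaussian measure, and write $[f]$ for the unit mass at $f$. For $t>0$ put
$$\nu_t=\sum_k\mu_k[f_k]+2\kappa t\,[t\theta]+\frac\gamma t,$$
$$G_t(a)=\int\big(\|a-f\|+\theta\cdot a\big)\,d\nu_t(f)+\ell\cdot a-c-2\kappa t^2.$$
By (2), $G_t\to G$ locally uniformly as $t\to\infty$.

Fix a point of $\operatorname{int}K$. By Lemma 5, $G$ is negative there. By convexity, $G$ changes sign at $a_i$ along the line from this point through $a_i$. Hence, for large $t$, the function $G_t$ has zeros $a_i(t)\to a_i$, and these form an array.

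Let $M_t$ be the mass of $\nu_t$. For the new array, the equations $G_t(a_i(t))=0$ give
$$\int\tau\,d(\nu_t/M_t)=-Av,\qquad v=\theta+\ell/M_t.$$
Here $\|v\|\ge v\cdot\theta\ge1$, and $\nu_t$ has full support. By Lemma 2, the new array belongs to $\mathcal I$. □
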